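\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Regret Bound for Multimodal Online Federated
Learning with Modality Quantity and Quality Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Internet of Things (IoT) sensors lose samples and record noise, so the
modalities available to a learner differ in both quantity and quality. For
Multimodal Online Federated Learning (MMO-FL) under these two imbalances, Wang
et al.\ gave a regret bound with seven terms, based on six assumptions and a
three-stage analysis. We prove this bound, with all of its constants, by a short
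elementary argument. The regret in question is measured on the same data that
the clients train on, so imbalance matters only through the length of the
gradients. A classical estimate for incremental subgradient methods, which we
derive in full, then finishes the proof. The argument needs neither smoothness
nor bounded parameters, and it removes three of the seven terms, including both
terms that prevent sublinear regret. The resulting bound is attained with
equality. We also determine the linear term that does arise when the model is
evaluated on ideal data.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Multimodal Learning, Online Learning, Modality Imbalance,
Regret Analysis.
\end{IEEEkeywords}

\section{Introduction}
IoT devices observe their surroundings through several kinds of sensors, and
their data arrive as streams that are costly to store or upload. Multimodal
Online Federated Learning (MMO-FL) \cite{wang2025missing} is designed for this
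situation. In each round, every client takes several gradient steps on its
newest multimodal data, and a server averages the resulting models.

Real sensors depart from the ideal in two ways. Under \textbf{quantity
imbalance}, some modalities deliver fewer samples than planned. Under
\textbf{quality imbalance}, some modalities are corrupted by noise. The main
theorem of Wang et al.\ \cite[Theorem 3]{wang2025imbalance}, restated as
\eqref{eq:target} below, bounds the regret of MMO-FL when both occur. Their
analysis treats ideal data first, then adds noise, and finally adds missing
samples. The bound contains a smoothness term for the local iterations and, for
each imbalance, a term that grows linearly with the number of rounds whatever
the learning rate.

Our proof rests on two observations. First, the theorem evaluates the model on
the collected data, and for that loss the clients compute exact gradients. There
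is thus no gradient bias to track. Second, convexity can be applied at the local
iterate where each gradient is computed. There is thus no need to compare
gradients at different points. This paper contributes the following.
\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem 3]{wang2025imbalance}. It
consists of one telescoping argument (Appendix~\ref{app:one}) and one bound on
the gradient norm (Appendix~\ref{app:two}). The other two theorems of
\cite{wang2025imbalance} follow as special cases.
\item The proof gives a stronger statement. Two assumptions and three terms are
removed, and the regret is $\mathcal{O}(\sqrt{T})$ at any fixed level of
imbalance. An example attains the new bound exactly.
\item As a complement, we show that a linear term is unavoidable when regret is
measured on ideal data, and we find its best constants.
\end{enumerate}

Section~II discusses earlier work and the origin of the ideas used here.
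Sections~III and~IV fix the model and the algorithm. Section~V states the
results, Section~VI gives the examples, and Section~VII concludes.

\section{Related Work}
\subsection{Online Federated Learning}
Regret guarantees for federated learners on data streams appear in
\cite{mitra2021,kwon2023,patel2023}. The assumptions of
\cite{wang2025imbalance} follow the online vertical framework of Wang and Xu
\cite{wang2023vertical}, whose proof bounds
$\sum_\tau\langle \bG^{t,\tau},\Theta^{t,0}-\Theta^*\rangle$ from above and
below. Each local gradient is there paired with the initial model of the round,
and the mismatch is paid for by smoothness and bounded parameters. A term of the
same form appears in the MMO-FL bounds of
\cite{wang2025missing,wang2025imbalance}. The arXiv text of
\cite{wang2025imbalance} defers its proofs to appendices that it does not
include, so our comparison is with its announced stages and hypotheses, and with
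the argument of \cite{wang2023vertical}. We know of no other proof of
\eqref{eq:target}.

\subsection{Incremental and Inexact Subgradient Methods}
The tools used here are classical. Telescoping the squared distance to a
comparator is Zinkevich's analysis of online gradient descent
\cite{zinkevich2003}. Our per-client inequality \eqref{eq:client}, together with
its proof, is the one-cycle estimate of Nedi\'c and Bertsekas
\cite[Lemma 2.1]{nedic2001} specialized to identical component functions.
Summing a one-step bound along each client's trajectory and then averaging is
also used for nonsmooth federated optimization, for example in
\cite{rahimi2026}. Charging a bounded gradient error against the diameter of the
domain, as in Theorem~\ref{thm:ideal}, is standard for inexact subgradient
methods \cite{nedic2010}. Our contribution is to show that the imbalance theorem
reduces to the one-cycle estimate. None of these results is used without proof.

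\section{System Model}
Table~\ref{tab:notation} lists the notation, which follows
\cite{wang2025imbalance} apart from the abbreviations $J$, $r$ and $\epsilon$.

\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$K$, $M$ & Numbers of clients and modalities\\
$T$, $E$ & Numbers of rounds and local iterations\\
$\eta$ & Learning rate\\
$D$ & Dimension of one parameter block\\
$J$ & Total dimension $(M+1)D$\\
$N$ & Planned samples per client and round\\
$N_{\min}$ & Smallest number of retained samples\\
$r$ & Missing fraction $(N-N_{\min})/N$\\
$\epsilon$ & Imbalance level $\rho_{\max}+2\gamma_{\max}r$\\
\bottomrule
\end{tabular}
\end{table}

A model $\Theta\in\mathbb{R}^J$ has $M+1$ blocks of dimension $D$: a head
encoder ($m=0$) and $M$ modality encoders. A superscript $m$ selects a block,
and $\|\cdot\|$ is the Euclidean norm. The loss of $\Theta$ on a dataset $\cD$
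in round $t$ is $F_t(\Theta;\cD)$.

In round $t$, client $k$ would ideally hold a dataset $\cD_k^t$ of $N$ clean and
complete samples. A tilde marks the presence of noise and a minus sign marks
missing data, so the dataset actually collected is $\tilde\cD_k^{t,-}$. Let
$\Theta^{t,0}$ be the global model at the start of round $t$. The regret bounded
in \cite[Theorem 3]{wang2025imbalance} is
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T\sum_{k=1}^K
\Big[F_t(\Theta^{t,0};\tilde\cD_k^{t,-})-F_t(\Theta^*;\tilde\cD_k^{t,-})\Big].
\end{equation}
There, $\Theta^*$ is the best fixed model in hindsight. We allow any comparator
$\Theta^*$.

In \cite{wang2025imbalance} the learner's loss is written inside an expectation
$\mathbb{E}_t$. The updates use full batches, so they are deterministic once the
data are fixed. Our bounds hold for every realization of the data, and hence
also in expectation when the data are random.

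\section{The Workflow of MMO-FL under Imbalance}
Each round $t=1,\dots,T$ has three steps.

\subsubsection{\textbf{Client - Data Collection}}
Client $k$ obtains $\tilde\cD_k^{t,-}$. No distribution is assumed for the data,
the noise or the missing entries.

\subsubsection{\textbf{Client - Local Training}}
Starting from $\Theta_k^{t,0}=\Theta^{t,0}$, the client computes, for
$\tau=0,\dots,E-1$,
\begin{equation}\label{eq:local}
\begin{aligned}
\tilde\bG_k^{t,\tau,-}&=\nabla F_t(\Theta_k^{t,\tau};\tilde\cD_k^{t,-}),\\
\Theta_k^{t,\tau+1}&=\Theta_k^{t,\tau}-\eta\,\tilde\bG_k^{t,\tau,-}.
\end{aligned}
\end{equation}

\subsubsection{\textbf{Server - Aggregation}}
The server receives the local models and broadcasts
\begin{equation}\label{eq:server}
\Theta^{t+1,0}=\frac1K\sum_{k=1}^K\Theta_k^{t,E}.
\end{equation}

\section{Theoretical Analysis}
We first bound the regret in terms of the gradient norm alone. We then account
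for imbalance, which proves the theorem of Wang et al. The last subsection
treats evaluation on ideal data and is not needed for that theorem. The
assumptions keep their numbers from \cite{wang2025imbalance}. Throughout,
$E\ge1$ and $\eta>0$ are arbitrary.

\subsection{MMO-FL with bounded local gradients}

\begin{assumption}\label{a:convex}
$F_t(\cdot\,;\cD)$ is convex and differentiable for every dataset $\cD$.
\end{assumption}

\begin{assumption}\label{a:lip}
Each block of the gradient obeys $\|\nabla_mF_t\|\le L$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Along the local iterates of a client within a round, the gradient is
$\varphi$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:box}
All model coordinates lie in $[-\sigma,\sigma]$.
\end{assumption}

Assumption~\ref{a:lip} is stated in \cite{wang2025imbalance} without naming a
dataset. We require it only for the ideal datasets $\cD_k^t$.
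Assumption~\ref{a:smooth} is never used and is listed only to define $\varphi$.
Assumption~\ref{a:box} is used only in Theorem~\ref{thm:ideal}.

\begin{theorem}\label{thm:core}
Under Assumption~\ref{a:convex}, if $\|\tilde\bG_k^{t,\tau,-}\|\le B$ for all
$t$, $k$ and $0\le\tau<E$, then
\begin{equation*}
\Reg_T\le\frac{K\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}+\frac{\eta TKEB^2}{2}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

This is $K$ times the usual bound for online gradient descent with step size
$\eta E$. Local iterations and averaging therefore cost nothing extra, and it
remains only to find $B$.

\subsection{MMO-FL with modality quantity and quality imbalance}
Fix $t,k,\tau$ and drop these indices from the gradients. Let $\bG$,
$\tilde\bG$, $\bG^-$ and $\tilde\bG^-$ be the gradients at $\Theta_k^{t,\tau}$
on $\cD_k^t$, $\tilde\cD_k^t$, $\cD_k^{t,-}$ and $\tilde\cD_k^{t,-}$. Let $g_n$
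and $\tilde g_n$ be the gradients on the clean and the noisy $n$-th sample.
Batch gradients are sample averages:
\begin{equation}\label{eq:averages}
\bG^m=\frac1N\sum_{n=1}^Ng_n^m,\qquad
\bG^{m,-}=\frac1{N_k^{t,m}}\sum_{n\in S_k^{t,m}}g_n^m,
\end{equation}
and likewise with tildes. Here $S_k^{t,m}$ is the set of samples retained for
block $m$, $N_k^{t,m}$ is its size, and an empty average is zero. If only
complete samples are used, these sets are the same for all $m$. Put
$N_{\min}=\min_{m,t,k}N_k^{t,m}$ and $r=(N-N_{\min})/N$.

\begin{assumption}\label{a:noise}
Noise changes each coordinate of block $m$ of a batch gradient by at most
$\rho_m$.
\end{assumption}

\begin{assumption}\label{a:sample}
In each coordinate of block $m$, a single-sample gradient is within $\gamma_m$
of the average over all $N$ samples.
\end{assumption}

In \cite{wang2025imbalance}, each of these is displayed in notation that omits
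the other imbalance. When both imbalances are present, we need only one of the
two assumptions to apply in the presence of the other. That is, either of the
following pairs suffices:
\begin{align}
\|\tilde\bG^{m,-}-\bG^{m,-}\|_\infty&\le\rho_m,&
\|g_n^m-\bG^m\|_\infty&\le\gamma_m;\label{eq:pairA}\\
\|\tilde\bG^{m}-\bG^{m}\|_\infty&\le\rho_m,&
\|\tilde g_n^m-\tilde\bG^m\|_\infty&\le\gamma_m.\label{eq:pairB}
\end{align}
Write $\rho_{\max}=\max_m\rho_m$, $\gamma_{\max}=\max_m\gamma_m$ and
$\epsilon=\rho_{\max}+2\gamma_{\max}r$, and recall that $J=(M+1)D$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:convex}, \ref{a:lip}, \ref{a:noise} and~\ref{a:sample},
\begin{align}
\Reg_T\le{}&\frac{K\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}\notag\\
&+\frac{\eta TKE(M+1)}{2}\big(L+\sqrt D\,\epsilon\big)^2.\label{eq:sharp}
\end{align}
In particular, under Assumptions 1--6 the bound of
\cite[Theorem 3]{wang2025imbalance} holds:
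\begin{align}
\Reg_T\le{}&\frac{K\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}
+\frac32\eta TKE(M+1)L^2\notag\\
&+6\eta TKEJ^2\gamma_{\max}^2r^2+\frac32\eta TKEJ^2\rho_{\max}^2\notag\\
&+2\eta TKE(M+1)J\sigma\varphi L\notag\\
&+2TKJ\sigma\gamma_{\max}r+4TKJ\sigma\rho_{\max}.\label{eq:target}
\end{align}
It remains true with the last three terms deleted and with $J$ in place of
$J^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

With $\eta=1/\sqrt T$, the bound \eqref{eq:sharp} is $\mathcal{O}(\sqrt T)$ even
if the imbalance does not decay. Setting $\epsilon=0$ gives
\cite[Theorem 1]{wang2025imbalance}. Setting $r=0$ and using
$\frac12(L+\sqrt D\rho_{\max})^2\le L^2+D\rho_{\max}^2$ gives
\cite[Theorem 2]{wang2025imbalance}.

\textbf{Scope of the assumptions.} If Assumption~\ref{a:lip} is read as covering
the collected data too, then Theorem~\ref{thm:core} with $B^2=(M+1)L^2$ already
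implies \eqref{eq:target}, with no use of
\eqref{eq:averages}--\eqref{eq:pairB}. Appendix~\ref{app:two} is needed only
because we allow imbalance to lengthen the gradients. In that case some link
such as \eqref{eq:pairA} or \eqref{eq:pairB} is necessary, since
\eqref{eq:target} is false without it (Section~\ref{sec:link}).

\subsection{MMO-FL evaluated on ideal data}
Theorem~\ref{thm:main} does not say that imbalance is harmless, because
\eqref{eq:regret} scores the model on imbalanced data. Let
$\Reg_T^{\mathrm{id}}$ be \eqref{eq:regret} with $\cD_k^t$ in place of
$\tilde\cD_k^{t,-}$, while training still follows \eqref{eq:local} and
\eqref{eq:server}.

\begin{theorem}\label{thm:ideal}
In addition to the hypotheses of \eqref{eq:sharp}, let $N_{\min}\ge1$ and let
Assumption~\ref{a:box} hold for the local iterates and for $\Theta^*$. Then
\begin{align*}
\Reg_T^{\mathrm{id}}\le{}&\frac{K\|\Theta^{1,0}-\Theta^*\|^2}{2\eta E}
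+2TKJ\sigma\epsilon\\
&+\frac{\eta TKE(M+1)}{2}\big(L+\sqrt D\,\epsilon\big)^2.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

With $\eta=1/\sqrt T$, this is
$\mathcal{O}(\sqrt T+T\rho_{\max}+T\gamma_{\max}r)$. It supports the design goal
of the rebalancing algorithm in \cite{wang2025imbalance}, which is to reduce
$\rho_{\max}$ and $r$.

\section{Examples}
In the examples below, all clients hold the same data, $N=2$, and only the first
sample is retained. We take $\rho_m=\rho$ and $\gamma_m=\gamma$ for all $m$, so
$r=1/2$ and $\epsilon=\rho+\gamma$. The all-ones vector in $\mathbb{R}^J$ is
$\ones$.

\subsection{Equality in Theorem~\ref{thm:main}}
Let $T$ be even, $\Theta^{1,0}=0$ and
$\ell_t(\Theta)=(-1)^{t+1}\langle\ones,\Theta\rangle$. Give the clean samples
the losses $(L/\sqrt D+\gamma)\ell_t$ and $(L/\sqrt D-\gamma)\ell_t$, and let
noise add $\rho\ell_t$ to both. The hypotheses of \eqref{eq:sharp} hold, and the
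collected loss is $c\,\ell_t$ with $c=L/\sqrt D+\epsilon$. These losses sum to
zero over $t$, so $\Theta^*=0$ is optimal in hindsight. The global model is $0$
in odd rounds and $-\eta Ec\ones$ in even rounds. Hence
\begin{equation}\label{eq:example}
\Reg_T=\tfrac12\eta TKEJc^2,
\end{equation}
which equals the right side of \eqref{eq:sharp}.

\subsection{Linking the two imbalances}\label{sec:link}
Keep this setup, but let the clean losses be zero and the noisy losses be
$c\,\ell_t$ and $-c\,\ell_t$ for some $c>0$. Then $\tilde\bG=\bG=g_n=0$. If
Assumptions~\ref{a:lip} and~\ref{a:sample} concerned only ideal data, and
Assumption~\ref{a:noise} only the full batch, all six assumptions would hold
with $L=\varphi=\rho=\gamma=0$ and $\sigma=\eta Ec$. The right side of
\eqref{eq:target} would vanish, while the regret \eqref{eq:example} is positive.

\subsection{The linear term on ideal data}
For $0<\delta<\sigma$, let
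$\psi(\Theta)=\sum_{j=1}^J\sqrt{(\Theta_j+\sigma)^2+\delta^2}$. This function is
convex and $(1/\delta)$-smooth, and its partial derivatives lie in $[-1,1]$.
Give the clean samples the losses $\rho\psi$ and $(\rho+2\gamma)\psi$, and let
noise subtract $\rho\psi$ from both. The collected loss is zero, so a model
started at $\sigma\ones$ never moves. The ideal loss $\epsilon\psi$ is minimized
at $\Theta^*=-\sigma\ones$. All six assumptions hold with constants independent
of $T$, and
\begin{equation*}
\Reg_T^{\mathrm{id}}\ge TKJ(2\sigma-\delta)\epsilon .
\end{equation*}
Take $\eta=1/\sqrt T$, and let $T\to\infty$ and then $\delta\to0$. The cases
$\gamma=0$ and $\rho=0$ show that neither constant in the linear term
$TKJ\sigma(2\rho_{\max}+4\gamma_{\max}r)$ of Theorem~\ref{thm:ideal} can be
lowered. The coefficient of $\gamma_{\max}r$ in \eqref{eq:target} is only $2$.
Thus \eqref{eq:target} holds for the collected-data regret, for which it is
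stated, and would be false for $\Reg_T^{\mathrm{id}}$.

\section{Conclusion}
The regret bound of Wang et al.\ for MMO-FL under quantity and quality imbalance
follows from convexity and a bound on the gradient norm. Smoothness, bounded
parameters and separate stages for the two imbalances are unnecessary, and
dropping them gives a sublinear bound that can hold with equality. The lasting
cost of imbalance appears when the model is evaluated on ideal data. How much of
that cost prototype-based rebalancing provably removes is a question for future
work.

\appendices

\section{Proof of Theorem~\ref{thm:core}}\label{app:one}
Fix $t$ and $k$. Write $u=\Theta^*$, $f=F_t(\cdot\,;\tilde\cD_k^{t,-})$,
$x_\tau=\Theta_k^{t,\tau}$, $h_\tau=\nabla f(x_\tau)$ and
$\Delta_k^t=f(x_0)-f(u)$. Each step has length at most $\eta B$, so
$\|x_\tau-x_0\|\le\eta\tau B$. For $0\le\tau<E$, convexity at $x_\tau$ and then
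at $x_0$ gives
\begin{align}
\langle h_\tau,x_\tau-u\rangle&\ge f(x_\tau)-f(u)\notag\\
&\ge\Delta_k^t+\langle h_0,x_\tau-x_0\rangle
\ge\Delta_k^t-\eta\tau B^2.\label{eq:inner}
\end{align}
Expanding the square of $x_{\tau+1}-u=(x_\tau-u)-\eta h_\tau$ therefore yields
\begin{equation*}
\|x_{\tau+1}-u\|^2\le\|x_\tau-u\|^2-2\eta\Delta_k^t+(2\tau+1)\eta^2B^2 .
\end{equation*}
The first $E$ odd numbers sum to $E^2$, so
\begin{equation}\label{eq:client}
\|\Theta_k^{t,E}-u\|^2\le\|\Theta^{t,0}-u\|^2-2\eta E\Delta_k^t+\eta^2E^2B^2 .
\end{equation}
By \eqref{eq:server} and convexity of the squared norm,
$\|\Theta^{t+1,0}-u\|^2$ is at most the average over $k$ of the left side.
Averaging \eqref{eq:client} over $k$ and summing over $t$ gives
\begin{equation*}
0\le\|\Theta^{1,0}-u\|^2-\frac{2\eta E}{K}\sum_{t,k}\Delta_k^t+T\eta^2E^2B^2 .
\end{equation*}
Since $\sum_{t,k}\Delta_k^t=\Reg_T$, this is the claim. \hfill$\square$

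\section{Proof of Theorem~\ref{thm:main}}\label{app:two}
Fix $t,k,\tau,m$ with $S_k^{t,m}$ nonempty, and let
$\lambda=1-N_k^{t,m}/N\le r$. Suppose \eqref{eq:pairA} holds. Let $H$ be the
average of $g_n^m$ over the missing samples, or $H=\bG^m$ if there are none.
Then $\bG^m=(1-\lambda)\bG^{m,-}+\lambda H$. Both $\bG^{m,-}$ and $H$ are within
$\gamma_m$ of $\bG^m$ in every coordinate, so
\begin{equation*}
\|\bG^{m,-}-\bG^m\|_\infty=\lambda\|\bG^{m,-}-H\|_\infty\le2\gamma_mr .
\end{equation*}
Under \eqref{eq:pairB}, the same holds with tildes throughout. In either case,
adding the noise bound gives
\begin{equation}\label{eq:deviation}
\|\tilde\bG^{m,-}-\bG^m\|_\infty\le\epsilon .
\end{equation}
Hence $\|\tilde\bG^{m,-}\|\le L+\sqrt D\,\epsilon$ by Assumption~\ref{a:lip}.
This norm bound also holds when $S_k^{t,m}$ is empty, because the block is then
zero. Theorem~\ref{thm:core} with $B^2=(M+1)(L+\sqrt D\,\epsilon)^2$ now gives
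\eqref{eq:sharp}.

Finally, $(a+b+c)^2\le3(a^2+b^2+c^2)$ gives
\begin{equation*}
\frac{B^2}{2}\le\frac32(M+1)L^2+6J\gamma_{\max}^2r^2+\frac32J\rho_{\max}^2 .
\end{equation*}
Since $J\le J^2$, the right side of \eqref{eq:sharp} is at most the sum of the
first four terms of \eqref{eq:target}. The other three terms are nonnegative.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:ideal}}\label{app:three}
Keep $u$, $x_\tau$ and the update directions $h_\tau=\tilde\bG_k^{t,\tau,-}$
from Appendix~\ref{app:one}, and $B$ from Appendix~\ref{app:two}. Now let
$f=F_t(\cdot\,;\cD_k^t)$ and $\Delta_k^t=f(x_0)-f(u)$. By \eqref{eq:deviation},
$\|h_\tau-\nabla f(x_\tau)\|_\infty\le\epsilon$. Also
$\|x_\tau-u\|_1\le2J\sigma$ and $\|\nabla f(x_0)\|\le B$. Therefore
\begin{align*}
\langle h_\tau,x_\tau-u\rangle
&\ge\langle\nabla f(x_\tau),x_\tau-u\rangle-2J\sigma\epsilon\\
&\ge\Delta_k^t+\langle\nabla f(x_0),x_\tau-x_0\rangle-2J\sigma\epsilon\\
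&\ge(\Delta_k^t-2J\sigma\epsilon)-\eta\tau B^2 .
\end{align*}
This is \eqref{eq:inner} with $\Delta_k^t-2J\sigma\epsilon$ in place of
$\Delta_k^t$. The rest of Appendix~\ref{app:one} uses only this inequality, the
update rules and $\|h_\tau\|\le B$. It therefore bounds
$\Reg_T^{\mathrm{id}}-2TKJ\sigma\epsilon$ by the right side of
\eqref{eq:sharp}. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{wang2025missing}
H.~Wang, X.~Liu, X.~Zhong, L.~Chen, F.~Liu, and W.~Zhang, ``Multimodal online
federated learning with modality missing in Internet of Things,''
arXiv:2505.16138, 2025.

\bibitem{wang2025imbalance}
H.~Wang, W.~Yang, X.~Zhong, J.~Zhou, F.~Liu, and W.~Zhang, ``Mitigating modality
quantity and quality imbalance in multimodal online federated learning,''
arXiv:2508.11159, 2025.

\bibitem{mitra2021}
A.~Mitra, H.~Hassani, and G.~J. Pappas, ``Online federated learning,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2021.

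\bibitem{kwon2023}
D.~Kwon, J.~Park, and S.~Hong, ``Tighter regret analysis and optimization of
online federated learning,'' arXiv:2205.06491, 2022.

\bibitem{patel2023}
K.~K. Patel, L.~Wang, A.~Saha, and N.~Srebro, ``Federated online and bandit
convex optimization,'' in \emph{Proc. Int. Conf. Machine Learning}, 2023.

\bibitem{wang2023vertical}
H.~Wang and J.~Xu, ``Online vertical federated learning for cooperative spectrum
sensing,'' arXiv:2312.11363, 2023.

\bibitem{zinkevich2003}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient
ascent,'' in \emph{Proc. Int. Conf. Machine Learning}, 2003, pp. 928--936.

\bibitem{nedic2001}
A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for
nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, no.~1,
pp. 109--138, 2001.

\bibitem{rahimi2026}
H.~Rahimi and D.~Kalogerias, ``FedeRage: Provably convergent agnostic federated
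learning under general client drift,'' arXiv:2609.21057, 2026.

\bibitem{nedic2010}
A.~Nedi\'c and D.~P. Bertsekas, ``The effect of deterministic noise in
subgradient methods,'' \emph{Math. Program.}, vol.~125, pp. 75--99, 2010.

\end{thebibliography}

\end{document}
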